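\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Pcal}{P^{\mathrm{cal}}}
\newcommand{\aD}{\alpha(\mathcal{D}_N)}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Be}{Beta}

\title{Sharp Conditional Coverage of Conformal Prediction\\ under Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can be calibrated on independent data with different distributions, by weighting each point with the ratio of the test law to the average calibration law. Plassier et al.\ (2024) bounded the training-conditional miscoverage rate of this method under sub-Gaussian weights. We determine the distribution of that rate. For bounded ratios, we give upper and lower bounds on its distribution function that are the same explicit function, shifted by the weight of a few calibration points. They hold for every sample size and arbitrarily far into both tails, and extend to unbounded ratios with explicit corrections. In particular, we obtain the quantiles of the miscoverage rate to order $1/N$, whereas earlier finite-sample bounds lose a constant factor in the $N^{-1/2}$ term even for i.i.d.\ data. In federated learning, we bound an agent's risk of undercoverage by the Beta tail of its own sample, shifted by at most four ranks, whatever the other agents' distributions. The proofs rest on a two-sided tail inequality for sums of bounded independent variables.
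\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a fitted model into prediction sets using a calibration sample. When this sample is pooled from several sources, its points are no longer exchangeable. We ask how the coverage of the resulting sets is then distributed.

Let $\mathcal D_N=\{(X_k,Y_k)\}_{k=1}^N$ be the calibration data and $\mathcal C_\alpha$ a prediction set built at level $\alpha\in(0,1)$. The quantity of interest is the miscoverage rate
\[
\aD=\PP\bigl(Y_{N+1}\notin\mathcal C_\alpha(X_{N+1})\mid\mathcal D_N\bigr).
\]
For split conformal prediction (SCP) with i.i.d.\ data and continuous scores, its law is known exactly \cite{vovk}:
\begin{equation}\label{eq:beta}
\aD\sim\Be(j,N+1-j),\qquad j=\lfloor\alpha(N+1)\rfloor .
\end{equation}

For independent data with different laws, the exact weights of Tibshirani et al.\ \cite{tib} involve sums over permutations. Plassier et al.\ \cite{source} use instead the ratio $\lambda$ of the test law to the average calibration law. Suppose the weights $\lambda_k=\lambda(X_k,Y_k)$ are sub-Gaussian with parameters $\sigma_k$. Their Theorem~2.1 states that with probability $1-\delta$, apart from a term $3\E\lambda_{N+1}/N$, the error $|\aD-\alpha|$ is at most\footnote{The logarithm is printed there as $\log(1/(6\delta))$. We read it as $\log(6/\delta)$, which is what their union bound gives.}
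\begin{equation}\label{eq:source}
\tau_{N,\delta}=\frac1N\sqrt{8\log(6/\delta)\sum\nolimits_{k=1}^N\bigl(4\sigma_k^2+(\E\lambda_k)^2\bigr)} .
\end{equation}
For i.i.d.\ calibration data and a bounded ratio, Pournaderi \cite{pour} has since obtained Bernstein and Bentkus bounds with the correct variance scale. At a fixed confidence level, these still exceed the true deviation by a constant factor. None of these results describes the finite-sample law of $\aD$ as \eqref{eq:beta} does.

We keep the prediction set of \cite{source} unchanged and make the following contributions.
\begin{itemize}
\item We bound the distribution function of $\aD$ from above and below, for each individual model and at every point. This yields its quantiles, a comparison with i.i.d.\ sampling, and \eqref{eq:source} up to an absolute constant. We also reduce the bias bound of \cite{source} from $\sqrt{\log N/N}$ to $\sqrt{\log N}/N$; see Section~\ref{sec:main}.
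\item For federated calibration, we prove a Beta tail bound that needs no condition on the heterogeneity between agents; see Section~\ref{sec:fed}.
\item We extend the Zubkov--Serov inequalities, and the relation between binomial and Beta tails, to all sums of bounded independent variables; see Appendix~\ref{app:tail}.
\end{itemize}

\section{Conditional Coverage under Data Heterogeneity}\label{sec:main}

Let $Z_k=(X_k,Y_k)\sim P^k$ for $k\le N$, let the test point $Z_{N+1}$ have law $Q$, and set $\Pcal=N^{-1}\sum_{k=1}^NP^k$. The score $V$ is a fixed real-valued function, and $V_k=V(Z_k)$. We make one assumption throughout.

\medskip\noindent\textbf{H1.} \emph{The points $Z_1,\dots,Z_{N+1}$ are independent, $Q\ll\Pcal$, and the law of $V$ under $Q$ has no atoms.}\medskip

Given the first two conditions, the third follows from the no-ties assumption of \cite{source}.

\subsection{The Weighted Prediction Set}

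Put $\lambda=\mathrm dQ/\mathrm d\Pcal$ and $\lambda_k=\lambda(Z_k)$. The set of \cite{source} covers a point $z=(\mathbf x,\mathbf y)$, that is, $\mathbf y\in\mathcal C_\alpha(\mathbf x)$, when $V(z)$ is at most the $(1-\alpha)$-quantile of
\[
\frac{\lambda(z)\delta_\infty+\sum_{k=1}^N\lambda_k\delta_{V_k}}{\lambda(z)+\sum_{k=1}^N\lambda_k}.
\]
We have $\lambda(z)>0$ for $Q$-almost every $z$. Such a point is \emph{not} covered exactly when
\begin{equation}\label{eq:miss}
\sum_{k=1}^N\lambda_k\bigl(\alpha-\ind{V_k\ge V(z)}\bigr)\ge(1-\alpha)\lambda(z).
\end{equation}
We also write $U(z)=Q\{z':V(z')\ge V(z)\}$, which is uniform on $[0,1]$ under $Q$.

\subsection{The Law of the Miscoverage Rate}

Fix $B>0$ and let
\[
\varepsilon_B=\PP\Bigl(\max_{k\le N}\lambda_k>B\Bigr),\qquad \eta_B=Q(\lambda>B).
\]
Both vanish when $\lambda\le B$. The number $B$ is used only in the analysis. For $t\in[0,1)$, define
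\[
S_t=\sum_{k=1}^N(\lambda_k\wedge B)\bigl(\alpha-\ind{U(Z_k)\le t}\bigr),\qquad K_t(\theta)=\log\E e^{\theta S_t}.
\]
By independence, $K_t$ is a sum of $N$ terms, one for each $P^k$. From it we form
\begin{equation}\label{eq:rG}
\begin{aligned}
r_t(x)&=\sign(x-\E S_t)\sqrt{2\sup\nolimits_{\theta\in\R}\{\theta x-K_t(\theta)\}},\\
G_t(x)&=\int_{-\infty}^0e^{\theta x-K_t(\theta)}\,\mathrm d\theta\Big/\int_{-\infty}^\infty e^{\theta x-K_t(\theta)}\,\mathrm d\theta .
\end{aligned}
\end{equation}
The function $r_t:\R\to[-\infty,\infty]$ is nondecreasing. The function $G_t$ is defined for $x$ strictly between the essential infimum and supremum of $S_t$, where the integrals converge. Let $\Phi$ be the standard normal distribution function and $\bPhi=1-\Phi$.

\paragraph{Theoretical guarantees.}
Our main result bounds the tail of $\aD$ from both sides. It is proved, together with the next three statements, in Appendix~\ref{app:cov}.

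\begin{theorem}\label{thm:main}
Assume \textup{H1}. For all $N\ge1$, $B>0$ and $t\in[0,1)$,
\begin{align*}
\PP\bigl(\aD>t\bigr)&\le\bPhi\bigl(r_t(-2B)\bigr)+\varepsilon_B,\\
\PP\bigl(\aD>t-\eta_B\bigr)&\ge\bPhi\bigl(r_t(3B)\bigr)-\varepsilon_B .
\end{align*}
The Gaussian terms may be replaced by $G_t(-B)$ and $G_t(2B)$ respectively, whenever these are defined. In particular, if $\lambda\le B$, then
\[
\bPhi\bigl(r_t(3B)\bigr)\le\PP\bigl(\aD>t\bigr)\le\bPhi\bigl(r_t(-2B)\bigr).
\]
\end{theorem}

When $\lambda\le B$, shifting $S_t$ by $B$ amounts to moving the level $\alpha$ by $B/\sum_k\lambda_k$, the normalized mass of one point of weight $B$. The two bounds therefore differ by five such points, or by three in the version with $G_t$.

For exchangeable data we have $\lambda\equiv1$ and take $B=1$. The substitution $u=te^{-\theta}/(1-t+te^{-\theta})$ gives
\begin{equation}\label{eq:Gbeta}
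G_t(x)=\PP\bigl(\Be(\alpha N-x,(1-\alpha)N+x)>t\bigr).
\end{equation}
The theorem then recovers \eqref{eq:beta} up to a bounded shift of the parameters. In this sense $G_t$ extends the Beta law to weighted and heterogeneous data.

The next theorem gives a simpler form that involves only the variance
\[
s^2=\sum_{k=1}^N\Var\Bigl((\lambda_k\wedge B)\bigl(\alpha-\ind{U(Z_k)\le\alpha}\bigr)\Bigr).
\]
Bounding variances by second moments gives
\begin{equation}\label{eq:s}
s^2\le\min\Bigl\{\sum\nolimits_{k=1}^N\E\lambda_k^2,\ NB\alpha(1-\alpha)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:quant}
Assume \textup{H1}. For $B>0$ and $\zeta\in\R$, put $R=(4+5\zeta^2)B/N+3\eta_B$. Then
\begin{align*}
\PP\bigl(\aD>\alpha+\zeta s/N+R\bigr)&\le\bPhi(\zeta)+\varepsilon_B,\\
\PP\bigl(\aD>\alpha+\zeta s/N-R\bigr)&\ge\bPhi(\zeta)-\varepsilon_B .
\end{align*}
In particular, if $\lambda\le B$, then for every $\zeta\in\R$ the $\Phi(\zeta)$-quantile of $\aD$ lies within $(4+5\zeta^2)B/N$ of $\alpha+\zeta s/N$.
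\end{theorem}

The correct multiplier is thus the normal quantile. At $\delta=0.05$ it is $1.645$, whereas \cite{pour} reports about $2.5$ standard deviations for its Bernstein bound and $2.25$ for its Bentkus bound.

Only variation within each source enters $s^2$, so heterogeneity can improve the rate. For example, if $Q=\Pcal$ and the $N$ sources have scores in disjoint intervals, then $s\le1/2$. The error is then of order $1/N$, while \eqref{eq:source} is of order $N^{-1/2}$.

Under the hypothesis of \cite{source} we obtain the following.

\begin{corollary}\label{cor:subg}
Assume \textup{H1}, let $\delta\in(0,1/2]$, and let each $\lambda_k-\E\lambda_k$ be $\sigma_k$-sub-Gaussian.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $|\aD-\alpha|\le C\tau_{N,\delta}$, for an absolute constant $C$.
\item[(b)] Suppose $\sigma_k\le L$ and $\E\lambda_k\le L$ for all $k\le N$, and take $B=L+3L\sqrt{\log(N/\delta)}$. The $(1-\delta)$- and $\delta$-quantiles of $\aD$ equal
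\[
\alpha\pm\Phi^{-1}(1-\delta)\frac sN+O\Bigl(\frac{L\log(1/\delta)\sqrt{\log(N/\delta)}}{N}\Bigr),
\]
with an absolute implied constant.
\end{enumerate}
\end{corollary}

Because the underlying inequality is two-sided, it turns a comparison of moment generating functions into a comparison of tails. Consider two i.i.d.\ reference models with the same test law $Q$. In the first, the $N$ calibration points are drawn from $\Pcal$. In the second, each point is, with probability $1/B$, a draw from $Q$ with weight $B$, and otherwise has weight zero. The second model describes rejection sampling \cite{park}.

\begin{corollary}\label{cor:comp}
Assume \textup{H1} and $\lambda\le B$. Let $\widetilde S_t$ be the analogue of $S_t$ in either reference model. Then, for $t\in[0,1)$,
\begin{align*}
\PP\bigl(\aD>t\bigr)&\le\PP(\widetilde S_t\ge-4B)&&\text{if }t\ge\alpha+2B/N,\\
\PP\bigl(\aD\le t\bigr)&\le\PP(\widetilde S_t\le5B)&&\text{if }t\le\alpha-3B/N .
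\end{align*}
\end{corollary}

In the reference model itself, these two probabilities are at least $\PP(\widetilde S_t\ge B)$ and $\PP(\widetilde S_t\le0)$, by Lemma~\ref{lem:red}. Hence, up to the weight of five points, heterogeneous calibration is no worse in either tail than i.i.d.\ calibration or rejection sampling.

We turn to the bias, which is treated in Appendix~\ref{app:bias}.

\begin{theorem}\label{thm:bias}
Assume \textup{H1} and let $W=\max_{k\le N}\lambda_k$. Then
\[
-(2-\alpha)\frac{\E W}{N}\le\E[\aD]-\alpha\le\alpha\frac{\E W}{N}.
\]
If $\lambda-1$ is $\sigma$-sub-Gaussian under $\Pcal$, then $\E W\le1+\sigma\sqrt{2\log N}$.
\end{theorem}

The last condition follows from the hypothesis of \cite[Theorem 2.2]{source}, whose bound has the leading term $19\sigma\sqrt{\log(4N)/N}$.

\paragraph{Sketch of Proof.}
Up to the weight of the test point, $\{\aD>t\}$ is the event $\{S_t>0\}$. This reduction is due to Vovk \cite{vovk} without weights and to Pournaderi \cite{pour} with weights. Our new step is the evaluation of the tail of $S_t$.

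Tilt the law of $S_t$ by $e^{\theta S_t}$ and let $H(\theta)$ be the tilted probability that $S_t>y$. As a function of $\theta$, this is a distribution function, and we want its value at zero. Its density involves only configurations in which resampling one summand moves the sum across $y$. It follows that $H'(\theta)/e^{\theta x-K_t(\theta)}$ is nondecreasing as soon as $y\ge x+B$. Two probability densities with a monotone ratio are stochastically ordered, so $H(0)\le G_t(x)$. A change of variable in $\theta$ gives the Gaussian form, at the price of one more shift by $B$. The argument never has to estimate a normalizing constant, which is why it holds arbitrarily far into the tails.

\section{Federated Conformal Prediction with Arbitrary Agents}\label{sec:fed}

Suppose that agent $i\in\{1,\dots,n\}$ holds $N^i$ of the calibration points, drawn from $P^{(i)}$. Let the test law be a mixture $Q=\sum_i\omega_iP^{(i)}$, and let $m$ be a positive integer with
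\[
m\,\omega_i\le N^i\quad\text{for all }i .
\]
For a set personalized to agent $\star$ we may take $m=N^\star$. For $Q=\Pcal$ we may take $m=N$. Write $\kl(a\|t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}$.

\begin{theorem}\label{thm:fed}
Assume \textup{H1} and let $j=\lceil\alpha m\rceil+3$. For every $t$ with $\alpha+2/m<t\le1/2$,
\[
\PP\bigl(\aD>t\bigr)\le\bPhi\Bigl(\sqrt{2m\kl(\alpha+2/m\,\|\,t)}\Bigr)\le\PP\bigl(\Be(j,m+1-j)>t\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:fed}. An agent that ran SCP on its own $m$ points would have the law \eqref{eq:beta} with rank $\lfloor\alpha(m+1)\rfloor\ge j-4$. On this range of $t$, pooling therefore costs it at most four ranks, whatever the number, sizes and distributions of the other agents. Theorem~\ref{thm:quant} measures the gain: the variance $\alpha(1-\alpha)/m$ is replaced by $s^2/N^2$, which is never larger, by \eqref{eq:s} with $B=N/m$.

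\paragraph{A numerical example.}
Take $m=1000$ and $\alpha=0.1$. Theorem~\ref{thm:fed} gives $\aD\le0.119$ with probability at least $0.95$, for any heterogeneity. The exact value for local SCP is about $0.116$. With $Q=\Pcal$ and $N=1000$, the bound from \eqref{eq:source} exceeds $0.28$. The Bernstein bound of \cite[Theorem 1]{pour}, stated for i.i.d.\ data, gives about $0.128$ in its closed form.

\section{Related Work}

Training-conditional coverage for exchangeable data is studied in \cite{vovk,bian}. Under covariate shift with i.i.d.\ calibration data, finite-sample bounds appear in \cite{px,wg,isaev,pour}. The closest work is \cite{pour}. It identifies the variance scale, proves asymptotic normality, treats truncated ratios, and gives a minimax lower bound of order $N^{-1/2}$ over threshold rules. Process limits are obtained in \cite{pour2}. Our lower bounds are of a different kind: they concern the conformal set itself, in every model and at every confidence level.

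For heterogeneous agents, small marginal errors are known for mixture targets \cite{lu}, for weights that are constant on groups \cite{bb}, and after subsampling \cite{plassier23}. The proof of Theorem~\ref{thm:bias} uses the swapping argument familiar from this literature, together with a partial-sum bound used for importance sampling p-values by Harrison \cite{harrison}. For unit weights, Hoeffding's theorem \cite{hoeff} already compares heterogeneous Bernoulli sums with the binomial law. Corollary~\ref{cor:comp} and Theorem~\ref{thm:fed} are counterparts for random weights.

The signed root $r_t$ is classical in saddlepoint approximation. The asymptotic agreement of tail probabilities with posterior probabilities, of which $G_t$ is one, goes back to Welch and Peers \cite{wp}. Exact signed-root inequalities are known for the Beta and Gamma laws \cite{ad}, the binomial law \cite{zs}, and other specific families \cite{harr}. We take from these works the idea of comparing a density with the Gaussian density after the signed-root substitution. They rely on explicit formulas for that density, which we replace by a resampling identity. For general bounded summands, Talagrand \cite{tal} and Fan, Grama and Liu \cite{fgl} give two-sided expansions with an error term, in a range limited by the variance; see also the quantile couplings surveyed in \cite{mz}. We are not aware of an earlier form of Theorem~\ref{thm:tail} for general summands.

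\section{Conclusion}

For the mixture-weighted conformal set with bounded ratio, the law of the miscoverage rate is given by an explicit function, up to the weight of a few calibration points. Unbounded ratios add the corrections $\varepsilon_B$ and $\eta_B$. As in the theorems of \cite{source}, the level is fixed and the density ratio is exact, so the error from estimating it is not covered. The shift in Theorem~\ref{thm:tail}(i) is optimal. We do not know the optimal shift in part (ii), and we have not optimized the constants in Theorem~\ref{thm:quant}.

\begin{thebibliography}{99}
\bibitem{ad} D. Alfers and H. Dinges. A normal approximation for Beta and Gamma tail probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 1984.
\bibitem{bb} A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. Preprint, 2024.
\bibitem{bian} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electron. J. Stat.}, 2023.
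\bibitem{fgl} X. Fan, I. Grama and Q. Liu. Sharp large deviation results for sums of independent random variables. \emph{Sci. China Math.}, 2015.
\bibitem{harr} P. Harremo\"es. Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika}, 2016.
\bibitem{harrison} M. T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 2012.
\bibitem{hoeff} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 1956.
\bibitem{isaev} R. Isaev, A. Conrad, D. Belomestny, E. Moulines and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929, 2026.
\bibitem{lu} C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan and R. Raskar. Federated conformal predictors for distributed uncertainty quantification. \emph{ICML}, 2023.
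\bibitem{mz} D. M. Mason and H. H. Zhou. Quantile coupling inequalities and their applications. \emph{Probab. Surv.}, 2012.
\bibitem{park} S. Park, E. Dobriban, I. Lee and O. Bastani. PAC prediction sets under covariate shift. \emph{ICLR}, 2022.
\bibitem{plassier23} V. Plassier, M. Makni, A. Rubashevskii, E. Moulines and M. Panov. Conformal prediction for federated uncertainty quantification under label shift. \emph{ICML}, 2023.
\bibitem{source} V. Plassier, N. Kotelevskii, A. Rubashevskii, F. Noskov, M. Velikanov, A. Fishkov, S. Horvath, M. Tak\'a\v{c}, E. Moulines and M. Panov. Efficient conformal prediction under data heterogeneity. \emph{AISTATS}, 2024. arXiv:2312.15799.
\bibitem{pour} M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
\bibitem{pour2} M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.
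\bibitem{px} M. Pournaderi and Y. Xiang. Training-conditional coverage bounds under covariate shift. Preprint, 2024.
\bibitem{tal} M. Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1995.
\bibitem{tib} R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem{vovk} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem{wg} J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
\bibitem{wp} B. L. Welch and H. W. Peers. On formulae for confidence points based on integrals of weighted likelihoods. \emph{J. Roy. Statist. Soc. B}, 1963.
\bibitem{zs} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 2013.
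\end{thebibliography}

\appendix

\section{Proofs of the coverage bounds}\label{app:cov}

This appendix uses Theorem~\ref{thm:tail} and Lemma~\ref{lem:root}, which are proved independently in Appendix~\ref{app:tail}. For bounded $f$ we have $\sum_{k\le N}\E[\lambda_kf(Z_k)]=N\int f\,\mathrm dQ$. Consequently
\begin{equation}\label{eq:mean}
|\E S_t-N(\alpha-t)|\le N\eta_B .
\end{equation}
Each summand of $S_t$ lies in $[-(1-\alpha)B,\alpha B]$, an interval of length $B$.

\begin{lemma}\label{lem:red}
Let $t\in[0,1)$ and suppose $\max_{k\le N}\lambda_k\le B$. If $S_t\le0$, then $\aD\le t$. If $S_t\ge B$, then $\aD>t-\eta_B$.
\end{lemma}

\begin{proof}
Suppose $S_t\le0$, and take $z$ with $U(z)>t$ and $\lambda(z)>0$. Then $U(Z_k)\le t$ implies $V_k\ge V(z)$. The left side of \eqref{eq:miss} is thus at most $S_t\le0$, and $z$ is covered. Hence $\aD\le t$.

Suppose $S_t\ge B$. Since $t\mapsto S_t$ is a right-continuous step function, there is $t'\in(t,1)$ with $S_{t'}=S_t$. Take $z$ with $U(z)\le t'$ and $0<\lambda(z)\le B$. Then $V_k\ge V(z)$ implies $U(Z_k)\le t'$. The left side of \eqref{eq:miss} is thus at least $B$, and $z$ is not covered. Hence $\aD\ge t'-\eta_B$.
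\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red},
\begin{align*}
\PP(\aD>t)&\le\PP(S_t>0)+\varepsilon_B,\\
\PP(\aD>t-\eta_B)&\ge\PP(S_t\ge B)-\varepsilon_B .
\end{align*}
Apply Theorem~\ref{thm:tail}(ii) at $x=-2B$ and $x=3B$, or Theorem~\ref{thm:tail}(i) at $x=-B$ and $x=2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Put $b=(4+5\zeta^2)B+2N\eta_B$ and $t_\pm=\alpha+(\zeta s\pm b)/N$. It suffices to show that
\[
\PP(\aD>t_+)\le\bPhi(\zeta)+\varepsilon_B,\qquad \PP(\aD>t_--\eta_B)\ge\bPhi(\zeta)-\varepsilon_B .
\]
By \eqref{eq:s}, $|\zeta|s\le N\alpha(1-\alpha)+B\zeta^2/4$, so $t_+>0$ and $t_-<1$. The first claim is trivial if $t_+\ge1$, and the second if $t_-<0$. So let $t\in\{t_+,t_-\}$ lie in $[0,1)$, and write $s_t^2=\Var S_t$.

If $\xi$ and $\xi'$ take values in a common interval of length $B$, then
\[
\Var\xi'-\Var\xi\le\E\bigl[(\xi'-\E\xi)^2-(\xi-\E\xi)^2\bigr]\le2B\,\E|\xi'-\xi| .
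\]
Applying this in both directions to the summands of $S_t$ and $S_\alpha$ gives
\[
|s_t^2-s^2|\le2BN|t-\alpha|\le2B(|\zeta|s+b).
\]
Let $d=|s_t-s|$. Since $s_t+s\ge\max(s,d)$, we obtain $d^2\le2B|\zeta|d+2Bb$. Combined with $10B|\zeta|d\le25B^2\zeta^2+d^2$, this yields $|\zeta|d\le\frac{25}8B\zeta^2+\frac b4$. Therefore
\[
|\zeta|d+B\zeta^2/4+N\eta_B+3B\le b .
\]
Together with \eqref{eq:mean}, this shows that
\begin{align*}
\E S_t+\zeta s_t+B\zeta^2/4&\le-3B&&\text{if }t=t_+,\\
\E S_t+\zeta s_t-B\zeta^2/4&\ge3B&&\text{if }t=t_- .
\end{align*}
By Lemma~\ref{lem:root}, $r_{t_+}(-2B)\ge\zeta$ and $r_{t_-}(3B)\le\zeta$. Theorem~\ref{thm:main} now gives both claims.

Finally, let $\lambda\le B$. The first claim shows that the $\Phi(\zeta)$-quantile is at most $t_+$. The second, applied at $\zeta'<\zeta$ with $\zeta'\uparrow\zeta$, shows that it is at least $t_-$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
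(a) Let $a_k=\inf\{a>0:\E e^{\lambda_k^2/a^2}\le2\}$, which is at most an absolute constant times $\sigma_k+\E\lambda_k$. Put $A^2=\sum_{k\le N}a_k^2$, $\ell=\log(6/\delta)$ and $B=A\sqrt\ell$. Since $e^{-\ell u}\le e^{-\ell}/u$ for $u,\ell\ge1$,
\[
\varepsilon_B\le\sum_k2e^{-\ell A^2/a_k^2}\le2e^{-\ell},\qquad N\eta_B\le\frac1B\sum_k\E\lambda_k^2\le\frac{A^2}B\le B .
\]
The $k$th summand of $S_t$ is at most $\lambda_k$ in absolute value. Hence $S_t-\E S_t$ is sub-Gaussian with parameter $O(A)$, and $|r_t(x)|\ge c|x-\E S_t|/A$ for an absolute $c>0$. By \eqref{eq:mean}, for a large absolute constant $C_0$ we have $r_t(-2B)\ge\sqrt{2\ell}$ at $t=\alpha+C_0B/N$, and $r_t(3B)\le-\sqrt{2\ell}$ at $t=\alpha-C_0B/N$. If either value of $t$ is outside $[0,1)$, there is nothing to prove on that side. Theorem~\ref{thm:main} gives $|\aD-\alpha|\le(C_0+1)B/N$ except with probability at most $6e^{-\ell}=\delta$.

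(b) Here $\PP(\lambda_k>B)\le(\delta/N)^4$ and $\E\lambda_k^2\le2L^2$. Thus $\varepsilon_B\le\delta/(8N)$ and $s\le L\sqrt{2N}$, and $\eta_B\le L/N$ by the Cauchy--Schwarz inequality. Apply Theorem~\ref{thm:quant} at the two values of $\zeta$ with $\bPhi(\zeta)=\delta(1\pm1/(4N))$. They differ from $\Phi^{-1}(1-\delta)$ by $O(1/N)$, because $\Phi'/\bPhi$ is bounded away from zero on $[-1,\infty)$. They also satisfy $1+\zeta^2=O(\log(1/\delta))$. This locates the $(1-\delta)$-quantile. Their negatives locate the $\delta$-quantile.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Let $h=\alpha-\ind{U\le t}$. The logarithm is concave, and $u\mapsto(e^{\theta hu}-1)/u$ is nondecreasing on $(0,\infty)$. Hence, for all $\theta\in\R$,
\[
K_t(\theta)\le N\log\int e^{\theta\lambda h}\,\mathrm d\Pcal\le N\log\Bigl(1+\frac1B\int(e^{\theta Bh}-1)\,\mathrm dQ\Bigr).
\]
The last two expressions are the cumulant generating functions of $\widetilde S_t$ in the two reference models. All three sums have mean $N(\alpha-t)$. So the signed root $\widetilde r_t$ of $\widetilde S_t$ has the same sign as $r_t$, and $|\widetilde r_t|\le|r_t|$.

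If $t\ge\alpha+2B/N$, then $r_t(-2B)\ge\widetilde r_t(-2B)\ge0$. Theorems~\ref{thm:main} and~\ref{thm:tail}(ii) give
\[
\PP(\aD>t)\le\bPhi(\widetilde r_t(-2B))\le\PP(\widetilde S_t\ge-4B).
\]
If $t\le\alpha-3B/N$, then $r_t(3B)\le\widetilde r_t(3B)\le0$. The same two theorems give
\[
\PP(\aD\le t)\le\Phi(\widetilde r_t(3B))\le\PP(\widetilde S_t\le5B).\qedhere
\]
\end{proof}

\section{Extension of the Zubkov--Serov inequalities}\label{app:tail}

Let $\xi_1,\dots,\xi_N$ be independent, each with values in an interval of length $B$. Put $S=\sum_k\xi_k$, $\kappa_k(\theta)=\log\E e^{\theta\xi_k}$ and $K=\sum_k\kappa_k$. Let $I(x)=\sup_\theta\{\theta x-K(\theta)\}$, and define $r$ and $G$ from $K$ as in \eqref{eq:rG}. Let $x_-$ and $x_+$ be the essential infimum and supremum of $S$.

Under the tilted law $\mathrm d\PP_\theta=e^{\theta S-K(\theta)}\mathrm d\PP$ the summands remain independent. The mean, variance and third central moment of $\xi_k$ are $\kappa_k'(\theta)$, $\kappa_k''(\theta)$ and $\kappa_k'''(\theta)$. It follows that
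\begin{equation}\label{eq:third}
|\xi_k-\kappa_k'(\theta)|\le B,\qquad |K'''(\theta)|\le BK''(\theta).
\end{equation}

\begin{theorem}\label{thm:tail}
\leavevmode
\begin{enumerate}
\item[(i)] For every $x\in(x_-,x_+)$,
\[
\PP(S>x+B)\le G(x)\le\PP(S\ge x-B).
\]
\item[(ii)] For every $x\in\R$,
\[
\PP(S>x+2B)\le\bPhi(r(x))\le\PP(S\ge x-2B).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, assume $B=1$. Replacing $(S,x)$ by $(-S,-x)$ changes $G$ into $1-G$ and $r$ into $-r$. It therefore suffices to prove the two left inequalities.

We use the following fact. If $p$ and $q>0$ are probability densities on $\R$ and $p/q$ is nondecreasing, then
\begin{equation}\label{eq:mlr}
\int_{-\infty}^0p\le\int_{-\infty}^0q .
\end{equation}
Indeed, either $p\le q$ on $(-\infty,0]$ or $p\ge q$ on $[0,\infty)$.

\emph{Step 1: the tail as a distribution function of the tilt.}
Fix $x\in(x_-,x_+)$ and $c\in\{1,2\}$, and put $y=x+c$. If $y\ge x_+$, then $\PP(S>y)=0$ and there is nothing to prove. Otherwise $H(\theta)=\PP_\theta(S>y)$ is smooth, tends to $0$ as $\theta\to-\infty$, and tends to $1$ as $\theta\to+\infty$.

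Let $\xi_k'$ be an independent copy of $\xi_k$, tilted in the same way under $\PP_\theta$, and put $S^{(k)}=S-\xi_k+\xi_k'$. Then
\begin{align*}
H'(\theta)=\operatorname{Cov}_\theta\bigl(S,\ind{S>y}\bigr)
&=\sum_k\E_\theta\bigl[(\xi_k-\xi_k')\ind{S>y}\bigr]\\
&=\sum_k\E_\theta\bigl[(\xi_k-\xi_k')\ind{S^{(k)}\le y<S}\bigr].
\end{align*}
The last equality holds because the event $\{S>y,\ S^{(k)}>y\}$ is invariant under exchanging $\xi_k$ and $\xi_k'$, and so contributes zero. Returning to the untilted law, we get $H'(\theta)=e^{\theta x-K(\theta)}\Psi(\theta)$, where
\[
\Psi(\theta)=\sum_k\E\Bigl[(\xi_k-\xi_k')\ind{S^{(k)}\le y<S}\,e^{\theta(S-x+\xi_k')-\kappa_k(\theta)}\Bigr].
\]
On the event in the indicator we have $\xi_k>\xi_k'$ and $S-x>c$. The first inequality shows that $H'$ is a probability density. By the second and \eqref{eq:third}, the derivative of the exponent in $\theta$ satisfies
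\[
S-x+\xi_k'-\kappa_k'(\theta)\ge c-1 .
\]
We conclude that
\begin{equation}\label{eq:mono}
\theta\mapsto e^{-(c-1)\theta}\Psi(\theta)\quad\text{is nonnegative and nondecreasing.}
\end{equation}

\emph{Step 2: proof of (i).}
Take $c=1$. By \eqref{eq:mono}, we may apply \eqref{eq:mlr} with $p=H'$ and $q(\theta)$ proportional to $e^{\theta x-K(\theta)}$. This gives $\PP(S>x+1)=H(0)\le G(x)$.

\emph{Step 3: proof of (ii) for $x\in(x_-,x_+)$.}
Here $K''>0$, and $K'$ maps $\R$ onto $(x_-,x_+)$. Let $K'(\hat\theta)=x$, and set
\[
J(\theta)=K(\theta)-\theta x+I(x),\qquad \rho(\theta)=\sign(\theta-\hat\theta)\sqrt{2J(\theta)} .
\]
Then $J(\hat\theta)=J'(\hat\theta)=0$, and $\rho$ is an increasing $C^1$ bijection of $\R$ with $\rho(0)=-r(x)$. Its derivative is $|J'|/\sqrt{2J}$ away from $\hat\theta$, and $\sqrt{K''(\hat\theta)}$ at $\hat\theta$. So $\Phi\circ\rho$ is a distribution function, with density $q$ proportional to $e^{\theta x-K(\theta)}\rho'(\theta)$.

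For $\theta\ne\hat\theta$,
\[
(\log\rho')'=\frac{2JJ''-(J')^2}{2JJ'} .
\]
The numerator vanishes at $\hat\theta$ and has derivative $2JJ'''$. We have $|J'''|\le J''$ by \eqref{eq:third}, and $0\le J\le J(\theta)$ between $\hat\theta$ and $\theta$. The numerator is therefore at most $2J(\theta)|J'(\theta)|$ in absolute value. Hence $|(\log\rho')'|\le1$, and $e^{-\theta}\rho'(\theta)$ is nonincreasing.

Now take $c=2$. By \eqref{eq:mono}, the ratio
\[
\frac{H'(\theta)}{q(\theta)}\ \propto\ \frac{e^{-\theta}\Psi(\theta)}{e^{-\theta}\rho'(\theta)}
\]
is nondecreasing. Then \eqref{eq:mlr} gives $\PP(S>x+2)=H(0)\le\Phi(\rho(0))=\bPhi(r(x))$.

\emph{Step 4: the remaining cases of (ii).}
If $x\ge x_+$, the left side is zero. If $x<x_-$, then $r(x)=-\infty$. If $x=x_-<x_+$, then for $x'\in(x_-,x_+)$ we have $\PP(S>x'+2)\le\bPhi(r(x'))\le\bPhi(r(x))$, and we let $x'\downarrow x$.
\end{proof}

The shift $B$ in (i) cannot be replaced by $cB$ with $c<1$. Let $S$ be Bernoulli with mean $p$, and take $x\in(0,1)$ with $x>c$. As in \eqref{eq:Gbeta}, $G(x)=\PP(\Be(x,1-x)\le p)$. This is of order $p^x$ as $p\to0$, whereas $\PP(S\ge x-c)=p$.

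\begin{lemma}\label{lem:root}
Let $v=\sqrt{\Var S}$. For every $\zeta\in\R$,
\[
r\bigl(\E S+\zeta v-B\zeta^2/4\bigr)\le\zeta\le r\bigl(\E S+\zeta v+B\zeta^2/4\bigr).
\]
\end{lemma}

\begin{proof}
Assume $B=1$ and $\E S=0$. The cases $v=0$ and $\zeta=0$ are immediate, and by symmetry we may take $\zeta>0$. For $\theta\ge0$, \eqref{eq:third} gives $v^2e^{-\theta}\le K''(\theta)\le v^2e^{\theta}$. Integrating twice and using $e^{-\theta}\ge(2-\theta)/(2+\theta)$, we obtain
\[
K(\theta)\ge\frac{v^2\theta^2}{2+\theta}\quad(\theta\ge0),\qquad K(\theta)\le\frac{v^2\theta^2}{2-\theta}\quad(0\le\theta<2).
\]
For $x=\zeta v+\zeta^2/4$, the choice $\theta=2\zeta/(2v+\zeta)$ gives $I(x)\ge\zeta^2/2$, so $r(x)\ge\zeta$.

Now let $x=\zeta v-\zeta^2/4$. If $x\le0$, then $r(x)\le0$. Otherwise the supremum defining $I(x)$ may be restricted to $\theta\ge0$. The inequality
\[
\theta\zeta v\le\frac{v^2\theta^2}{2+\theta}+\frac{(2+\theta)\zeta^2}4
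\]
then gives $I(x)\le\zeta^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $(Z_k')_{k\le N}$ be an independent copy of the calibration data, with weights $\lambda_k'$, scores $V_k'$ and largest weight $W'$. Since $\mathrm dQ=\lambda\,\mathrm d\Pcal$,
\[
\E[\aD]=\frac1N\sum_{j=1}^N\E\bigl[\lambda_j'\ind{Z_j'\text{ is not covered}}\bigr].
\]
Put $T=\sum_{k\le N}\lambda_k$ and $A_j=\sum_{k\le N}\lambda_k\ind{V_k\ge V_j}$. Exchanging $Z_j$ and $Z_j'$ in the $j$th term and using \eqref{eq:miss}, we get
\[
\E[\aD]=\frac1N\,\E\sum_{j=1}^N\lambda_j\,\mathbf 1\Bigl\{A_j\le\alpha T+\lambda_j'\bigl(\alpha-\ind{V_j'\ge V_j}\bigr)\Bigr\}.
\]
With $F(a)=\sum_j\lambda_j\ind{A_j\le a}$, the inner sum lies between $F(\alpha T-(1-\alpha)W')$ and $F(\alpha T+\alpha W')$.

By H1, the points of positive weight have distinct scores almost surely. Their values $A_j$ are thus the partial sums of the weights, taken in decreasing order of score. Hence $F(a)$ is the largest partial sum not exceeding $a$, or zero if there is none. So $F(a)\le a$ for $a\ge0$, and $F(a)\ge a-W$ for $a\le T$. Since $\E T=N$ and $\E W'=\E W$, the two bounds follow.

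Under the sub-Gaussian condition, for $\theta>0$,
\[
e^{\theta(\E W-1)}\le\sum_{k\le N}\E e^{\theta(\lambda_k-1)}\le Ne^{\theta^2\sigma^2/2}.
\]
Optimizing over $\theta$ gives $\E W\le1+\sigma\sqrt{2\log N}$. \qed

\section{Proof of Theorem~\ref{thm:fed}}\label{app:fed}

If point $k$ belongs to agent $i$, put $c_k=m\omega_i/N^i\in[0,1]$. Then $\sum_kc_kP^k=mQ$, so we may assume $\lambda\le B:=N/m$. Let $w=\lambda/B\in[0,1]$, and set
\[
a=\alpha+\frac2m,\qquad\theta=\log\frac{t(1-a)}{a(1-t)}>0,\qquad y=(1-\alpha)\theta .
\]
The function $f=\theta(\alpha-\ind{U\le t})$ takes the two values $\alpha\theta$ and $-y$. A direct computation gives
\begin{equation}\label{eq:M}
M:=\int e^f\,\mathrm dQ=\frac ta\,e^{-y}=e^{-2\theta/m-\kl(a\|t)}\le1 .
\end{equation}
The main step is to prove
\begin{equation}\label{eq:claim}
K_t(\theta/B)=\sum_{k=1}^N\log\int e^{wf}\,\mathrm dP^k\le m\log M .
\end{equation}

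\emph{Step 1: reduction to a pointwise inequality.}
For $u>0$ we have
\[
\log u\le c_k(\log M+u/M-1)+(1-c_k)(u-1).
\]
On $\{w>0\}$, the measure $\sum_k(1-c_k)P^k$ has density $m(1-w)/w$ with respect to $Q$. On $\{w=0\}$ we have $e^{wf}-1=0$. Summing over $k$ therefore gives
\[
K_t(\theta/B)\le m\log M+m\int\Bigl[\frac{e^{wf}-e^f}{M}+\frac{1-w}{w}\,(e^{wf}-1)\Bigr]\mathrm dQ .
\]
The bracket vanishes where $w=1$. Where $0<w<1$, it equals $(1-w)f\,(E_1-E_2/M)$, with $E_1$ and $E_2$ the averages of $u\mapsto e^{uf}$ over $[0,w]$ and $[w,1]$.

\emph{Step 2: the bracket is nonpositive.}
If $f>0$, then $E_1\le E_2\le E_2/M$ by \eqref{eq:M}.

If $f=-y$, we must show that $E_2/E_1\le M$. The function $\Lambda(x)=\log\int_0^1e^{xu}\,\mathrm du$ is convex, so
\[
\frac{E_2}{E_1}=e^{\Lambda(wy-y)-\Lambda(wy)}\le e^{\Lambda(-y)-\Lambda(0)}=e^{-y}\,\frac{e^y-1}y\le e^{-y}\,\frac{e^\theta-1}\theta .
\]
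Since $t\le1/2$,
\[
\theta=\int_a^t\frac{\mathrm du}{u(1-u)}\ge\frac{t-a}{t(1-t)},\qquad\text{while}\qquad e^\theta-1=\frac{t-a}{a(1-t)} .
\]
Hence $E_2/E_1\le e^{-y}t/a=M$. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.}
We have $\E S_t=Bm(\alpha-t)<-2B$, so $r_t(-2B)\ge0$. By \eqref{eq:claim} and \eqref{eq:M},
\[
\tfrac12\,r_t(-2B)^2\ge-2\theta-K_t(\theta/B)\ge m\kl(a\|t).
\]
Theorem~\ref{thm:main} now gives the first inequality.

For the second, we use the theorem of Zubkov and Serov \cite{zs}: for integers $1\le l<m$ and $t\in(0,1)$,
\[
\Phi\Bigl(\sign(l/m-t)\sqrt{2m\kl(l/m\,\|\,t)}\Bigr)\le\PP\bigl(\mathrm{Bin}(m,t)\le l\bigr).
\]
Take $l=j-1=\lceil am\rceil$. The assumption $\alpha+2/m<1/2$ ensures that $l<m$. The left side is an increasing function of $l/m$, and $l/m\ge a$, so it is at least $\bPhi\bigl(\sqrt{2m\kl(a\|t)}\bigr)$. The right side equals $\PP(\Be(j,m+1-j)>t)$. \qed

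\end{document}
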